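\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Or}{\mathcal O}
\newcommand{\QMC}{\mathrm{QMC}}
\newcommand{\ii}{\mathrm i}

\title{The Minimax Regret of Quantum Multi-Armed Bandits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit quantum multi-armed bandits (QMAB), in which playing an arm gives one
use of a unitary encoding its rewards, or of the inverse unitary. Liu, Li and Lui
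showed that the minimax regret with $K$ arms and horizon $T$ is
$\Theta(K\log(1+T/K))$. We give a short proof of both bounds, for all $K\ge2$ and
$T\ge1$. The lower bound is the classical two-point change-of-measure argument.
It applies to quantum policies because factoring the likelihood of a run bounds
its log-likelihood ratio, on average over the alternative, by a constant per play
of the altered arm. No Remez inequality, truncation, testing reduction or case
distinction is needed, and the $\Omega(d\log(1+T/d))$ bound for quantum linear
bandits follows at once. The upper bound uses only the usual
$(\epsilon,\delta)$ guarantee of quantum mean estimation, with no tail bound.
\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit has $K$ arms with unknown mean rewards in $[0,1]$.
A learner plays one arm in each of $T$ rounds, and its regret is the total mean
reward lost by not always playing a best arm. With classical samples, the minimax
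regret has order $\sqrt{KT}$ for $T\ge K$ \citep{audibert,lattimore}.

In the quantum model of \citet{wan}, a play is a query to a unitary that encodes
the reward distribution. They used Quantum Monte Carlo (QMC) estimation
\citep{montanaro} to reduce the regret to $O(K\log T)$. \citet{liu} then determined
the minimax regret of these quantum multi-armed bandits (QMAB) to be
$\Theta(K\log(1+T/K))$.

Both halves of their proof depart from the standard bandit arguments. Two fixed
unitaries can be distinguished without error in finitely many queries
\citep{acin}, which appears to rule out a change of measure. Their lower bound
therefore goes through a composite testing problem. Their upper bound opens up the
QMC estimator to control how far a failed estimate can lie from the mean. We show
that both steps can be avoided.

\subsection{Our Results}

We give a new proof of the main theorem of \citet[Theorem~1.1]{liu}.

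\begin{theorem}[QMAB minimax regret; summary of Theorems~\ref{thm:lower}
and~\ref{thm:upper}]
\label{thm:main}
Uniformly over $K\ge2$ and $T\ge1$, the smallest worst-case expected regret of a
$K$-armed QMAB policy over $T$ rounds is $\Theta(K\log(1+T/K))$.
\end{theorem}

Our lower bound holds for the same canonical Bernoulli oracles as theirs, allows
quantum memory and controlled queries, and has the explicit constant $1/544$. It
also gives their lower bound for finite-action quantum linear bandits (QLB), which
is Theorem~\ref{thm:linear} below. Our upper bound gives both the expected and the
high-probability guarantee of their Theorem~4.1, for a slightly modified
algorithm. Their QLB algorithm is a separate result that we do not treat.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
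\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{liu} & This paper\\
\midrule
Analytic input & Remez-type inequality & mean of $\log|e^{\ii\varphi}-z|$\\
Random number of plays & reduction to tests, then truncation & linearity of expectation\\
Extracting the rate & implicit inequality, two cases & $\log(1+x)\le a+xe^{-a}$\\
Horizons $T=O(K)$ & separate counting argument & covered by the same argument\\
Estimator in the upper bound & tail bound for QMC & QMC as a black box\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technical Overview}

\paragraph{Lower bounds.}
Classically, the divergence between two instances that differ in one arm is
proportional to the expected number of plays of that arm. For quantum policies this
fails when the alternative is fixed in advance. We show that the needed inequality
holds when the alternative is chosen after the policy. Let the oracle of the arm be
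a rotation by an angle $\varphi$. The probability of a run that plays this arm $N$
times is a trigonometric polynomial in $\varphi$, with at most $4N$ roots in the
variable $e^{\ii\varphi}$. A policy can exclude any one alternative by placing a
root there. But a root creates only a logarithmic singularity in the log-likelihood
ratio, so it contributes $O(1)$ on average over $\varphi$. Hence some alternative
has divergence $O(\E N)$ from the baseline, and the textbook two-point argument
completes the proof.

\paragraph{QMAB upper bound.}
The algorithm of \citet{wan} doubles an arm's query budget whenever it returns to
that arm, and spends the increase on halving the confidence radius. Gaps of order
$K/T$ cost only $O(K)$ in total, so there is no need to resolve them. Once the
radius reaches this scale, we spend each further doubling on squaring the failure
probability. The failure probabilities then decay faster than the budgets grow, and
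the cost of all failures is bounded by summing geometric series.

\subsection{Related Work}

\paragraph{Quantum bandits.}
The closest work is \citet{liu}. From it we take the shape of the hard family,
namely a reference arm and an interval of alternatives for each other arm. We also
follow it in treating errors on the optimal arm separately in the upper bound.
\citet{hu} concurrently proved a variance-dependent lower bound that gives the same
rate for bounded rewards. Their proof also truncates the run, propagates smallness
of a polynomial from an interval, and solves an implicit inequality. Their upper
bound for bounded rewards is $O(K\log T)$. For general QLB action sets,
\citet{liulinear} prove a stronger lower bound using Fisher information.

\paragraph{Classical bandits.}
Our two-point step is a form of the inequality of \citet{bh}, applied to the least
played arm as in \citet[Chapters~14--16]{lattimore}. Letting the confidence level
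depend on the stage and on $T/K$ is a familiar device; see, for example,
\citet{audibert}.

\paragraph{Quantum query lower bounds.}
Our degree bound is the polynomial method of \citet{beals}. Its trigonometric form
is used by \citet{mande}, \citet{liu} and \citet{liuwang}, and \citet{hu} count the
degree along each transcript, as we do. Lemma~\ref{lem:mahler} is essentially the
inequality of \citet{mahler} between the maximum and the geometric mean of a
polynomial on the circle. Lower bounds on subarcs are also a classical subject
\citep{be}. The new step here is to apply this inequality to each transcript
separately, which yields a divergence bound linear in the expected number of plays.

\section{Preliminaries}

\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, $(x)_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$, where
$\log$ is the natural logarithm. The standard basis vectors are $e_1,e_2,\dots$.
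A trigonometric polynomial of degree at most $m$ is a function
$\sum_{|k|\le m}c_ke^{\ii k\varphi}$.

\paragraph{Quantum reward oracles.}
Let $P$ be a distribution on a finite set $\Omega$ and let $y:\Omega\to[0,1]$.
A reward oracle for $(P,y)$ is a unitary $\Or$ with
$\Or|0\rangle=\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle|y(\omega)\rangle$.
Its mean is $\sum_\omega P(\omega)y(\omega)$.

\paragraph{Quantum multi-armed bandits.}
An instance $\nu$ gives each arm $i\in[K]$ a reward oracle $\Or_i$ of mean
$\mu(i)$. Fix an arm $i^\star$ of largest mean and put
$\Delta_i=\mu(i^\star)-\mu(i)$. In round $t$, a policy $\pi$ makes a classical
choice of an arm $a_t$ and of a query type $s_t$, which says whether it applies
$\Or_{a_t}$, $\Or_{a_t}^\dagger$ or nothing. Between queries it may perform any
quantum operations and measurements that do not depend on $\nu$. The regret is
$R(T)=\sum_{t=1}^T\Delta_{a_t}$, with expectation $R_T^\pi(\nu)$.

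The \emph{transcript} $h=(a_1,s_1,\dots,a_T,s_T)$ takes finitely many values. Let
$N_j(h)$ be the number of rounds with $a_t=j$. Everything else the policy holds,
including its randomness and other measurement outcomes, is part of its memory,
which is unrestricted. The choice in round $t$ is thus made by a quantum instrument
$(\Phi_t^{a,s})_{a,s}$, a family of completely positive linear maps with
trace-preserving sum. The probability of $h$ is
\begin{equation}
\label{eq:born}
 \operatorname{tr}\bigl[(\mathcal V_T\circ\Phi_T^{a_T,s_T}\circ\dots\circ
 \mathcal V_1\circ\Phi_1^{a_1,s_1})(\rho)\bigr],
 \qquad \mathcal V_t(X)=V_tXV_t^\dagger,
\end{equation}
where $\rho$ is the initial state and $V_t$ is the query named by $(a_t,s_t)$.
Only the $V_t$ depend on $\nu$.

\paragraph{Quantum linear bandits.}
Here the arms form a known set $\mathcal A$ in the unit ball of $\mathbb R^d$. Arm
$x$ has mean $x^\top\theta\in[0,1]$, where $\theta$ is unknown and
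$\|\theta\|_2\le1$.

\paragraph{Quantum mean estimation.}
The only quantum algorithm we use is the following standard consequence of
amplitude estimation \citep{bhmt}.

\begin{lemma}[Quantum Monte Carlo; {\citealp[Theorem~2.3]{montanaro}}]
\label{lem:qmc}
For a universal constant $C\ge1$, the following holds. Given a reward oracle $\Or$
of mean $\mu$, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, an algorithm
$\QMC(\Or,\epsilon,\delta)$ makes at most $(C/\epsilon)\log(1/\delta)$ queries to
$\Or$ and $\Or^\dagger$ and returns $\widehat\mu$ with
$\Pr[|\widehat\mu-\mu|>\epsilon]\le\delta$.
\end{lemma}

As \citet{liu} note, this algorithm needs no controlled queries. After state
preparation the oracle occurs only in conjugates $\Or W\Or^\dagger$ of known
unitaries $W$, and to control such a conjugate it suffices to control $W$.

\section{Lower Bounds}

For $\varphi\in\mathbb R$, let $S_\varphi$ be the two-qubit unitary that fixes
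$|01\rangle$ and $|10\rangle$ and maps
\[
 |00\rangle\mapsto\cos\varphi\,|00\rangle+\sin\varphi\,|11\rangle,
 \qquad
 |11\rangle\mapsto-\sin\varphi\,|00\rangle+\cos\varphi\,|11\rangle.
\]
For $\varphi\in[0,\pi/2]$, this is the \emph{canonical Bernoulli oracle} of mean
$\sin^2\varphi$. Let $\mathcal B_K$ be the set of $K$-armed instances whose oracles
all have this form. Such an instance is determined by its vector of means.

\begin{theorem}[QMAB minimax lower bound]
\label{thm:lower}
Let $K\ge2$ and $T\ge1$. Every policy $\pi$ has an instance $\nu\in\mathcal B_K$
on which
\[
 R_T^\pi(\nu)\ge\frac{K}{544}\log\Bigl(1+\frac TK\Bigr).
\]
\end{theorem}

\subsection{Hard Instances and Proof Overview}

Let $J=[\pi/4,\pi/3]$, so that $\sin^2\varphi\in[1/2,3/4]$ on $J$. The baseline
$\nu^0$ and the alternatives $\nu^{j,\varphi}$, for $2\le j\le K$ and
$\varphi\in J$, have the mean vectors
\begin{equation}
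\label{eq:instances}
 \nu^0:\ \tfrac14e_1,
 \qquad\qquad
 \nu^{j,\varphi}:\ \tfrac14e_1+(\sin^2\varphi)\,e_j.
\end{equation}
Under $\nu^0$, every arm except arm $1$ has gap $1/4$. Under $\nu^{j,\varphi}$,
every arm except arm $j$ has gap at least $1/4$.

\paragraph{Proof overview.}
Section~\ref{sec:change} finds an angle $\varphi$ for which the divergence from
$\nu^0$ to $\nu^{j,\varphi}$ is at most a constant times the expected number of
plays of arm $j$. Section~\ref{sec:complete} compares the regrets on these two
instances.

\subsection{A Change of Measure for Quantum Policies}
\label{sec:change}

We use Jensen's formula for a linear function \citep[15.17--15.18]{rudin}:
\begin{equation}
\label{eq:jensen}
 \frac1{2\pi}\int_0^{2\pi}\log|e^{\ii\varphi}-z|\,d\varphi=\log\max\{1,|z|\}
 \qquad\text{for every }z\in\mathbb C.
\end{equation}

\begin{lemma}[Average log-ratio; after \citealp{mahler}]
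\label{lem:mahler}
If $f$ is a trigonometric polynomial of degree at most $m$ and $f(0)\ne0$, then
\[
 \frac1{2\pi}\int_0^{2\pi}\log^+\frac{|f(0)|}{|f(\varphi)|}\,d\varphi\le2m\log2.
\]
\end{lemma}

\begin{proof}
The function $e^{\ii m\varphi}f(\varphi)$ is a nonzero polynomial in
$e^{\ii\varphi}$, with at most $2m$ roots $z_k$ counted with multiplicity. Hence,
except at the finitely many zeros of $f$ in $[0,2\pi]$,
\[
 \frac{|f(0)|}{|f(\varphi)|}
 =\prod_k\frac{|1-z_k|}{|e^{\ii\varphi}-z_k|}
 \le\prod_k\frac{1+|z_k|}{|e^{\ii\varphi}-z_k|}.
\]
Each factor on the right is at least $1$, so $\log^+$ of the left side is at most
the sum of their logarithms. By~\eqref{eq:jensen}, the $k$th logarithm has mean
$\log\frac{1+|z_k|}{\max\{1,|z_k|\}}\le\log2$.
\end{proof}

Fix a policy and an arm $j\ge2$. For $\varphi\in\mathbb R$, let $P_\varphi$ be the
law of the transcript when arm $j$ has the unitary $S_\varphi$ and the other arms
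are as in $\nu^0$. Then $P_0$ is the law under $\nu^0$, and we write $\E_0$ for its
expectation. For $\varphi\in J$, $P_\varphi$ is the law under $\nu^{j,\varphi}$.

\begin{lemma}[Change of measure]
\label{lem:change}
There is an angle $\varphi\in J$ such that
\[
 D(\varphi):=\E_0\Bigl[\log^+\frac{P_0(h)}{P_\varphi(h)}\Bigr]\le67\,\E_0[N_j].
\]
\end{lemma}

\begin{proof}
Fix a transcript $h$ with $P_0(h)>0$ and consider~\eqref{eq:born}. If $a_t\ne j$,
then $V_t$ does not depend on $\varphi$. If $a_t=j$, then
$V_t=\sum_{|k|\le1}e^{\ii k\varphi}A_k$ for fixed operators $A_k$, and so
$\mathcal V_t(X)=\sum_{k,l}e^{\ii(k-l)\varphi}A_kXA_l^\dagger$ has degree at most
$2$. All the maps in~\eqref{eq:born} are linear. Therefore
$\varphi\mapsto P_\varphi(h)$ is a trigonometric polynomial of degree at most
$2N_j(h)$.

Apply Lemma~\ref{lem:mahler} to this polynomial, multiply by $P_0(h)$, and sum over
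$h$. This shows that the mean of $D$ over $[0,2\pi]$ is at most
$(4\log2)\,\E_0[N_j]$. Since $D\ge0$ and $J$ has length $2\pi/24$, the mean of $D$
over $J$ is at most $(96\log2)\,\E_0[N_j]\le67\,\E_0[N_j]$. At some point of $J$,
the value of $D$ does not exceed this mean.
\end{proof}

\subsection{Completing the QMAB Lower Bound}
\label{sec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $j\ge2$ to minimize $n:=\E_0[N_j]$, and take $\varphi$ from
Lemma~\ref{lem:change}. Write $R_0=R_T^\pi(\nu^0)$ and
$R_1=R_T^\pi(\nu^{j,\varphi})$. By the choice of $j$,
\begin{equation}
\label{eq:explore}
 R_0\ge\frac{(K-1)n}4\ge\frac{Kn}8.
\end{equation}
A transcript $h$ has regret at least $N_j(h)/4$ under $\nu^0$, and at least
$(T-N_j(h))/4$ under $\nu^{j,\varphi}$. These two numbers are nonnegative and sum to
$T/4$. By convexity of the exponential,
\begin{equation}
\label{eq:twopoint}
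 R_0+R_1\ge\frac T4\sum_h\min\{P_0(h),P_\varphi(h)\}
 =\frac T4\,\E_0\Bigl[\exp\Bigl(-\log^+\frac{P_0(h)}{P_\varphi(h)}\Bigr)\Bigr]
 \ge\frac T4\,e^{-67n}.
\end{equation}
For $x,a\ge0$ we have $1+x\le e^a(1+xe^{-a})$, and hence
$\log(1+x)\le a+xe^{-a}$. With $x=T/K$ and $a=67n$,
inequalities~\eqref{eq:explore} and~\eqref{eq:twopoint} give
\[
 K\log\Bigl(1+\frac TK\Bigr)\le67Kn+Te^{-67n}
 \le536R_0+4(R_0+R_1)\le544\max\{R_0,R_1\}.\qedhere
\]
\end{proof}

\subsection{A Finite-Action QLB Lower Bound}

\begin{theorem}[Finite-action QLB lower bound]
\label{thm:linear}
Let $d\ge2$, $T\ge1$ and $\mathcal A=\{e_1,\dots,e_d\}$. Every QLB policy on
$\mathcal A$ has expected regret at least $\frac d{544}\log(1+T/d)$ on some instance
with canonical Bernoulli oracles.
\end{theorem}

\begin{proof}
With $K=d$, each mean vector in~\eqref{eq:instances} has squared norm at most
$1/16+9/16<1$, so it is an admissible parameter $\theta$. The proof of
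Theorem~\ref{thm:lower} uses only these instances.
\end{proof}

\begin{remark}
Controlled versions of $S_\varphi$ and $S_\varphi^\dagger$ also have degree one in
$\varphi$. Both lower bounds therefore hold unchanged if these are added as query
types. The baseline mean $0$ is only a convenience, since translating $f$ moves the
point $0$ in Lemma~\ref{lem:mahler} to any angle.
\end{remark}

\section{Quantum Multi-armed Bandits}

We turn to the matching upper bound. Put $\Lambda=\log_2(1+T/K)$. If $T<K$, then
every policy satisfies $R(T)\le T\le K\Lambda\le K$, and so meets both bounds of
Theorem~\ref{thm:upper}. From now on, let $T\ge K$.

\subsection{Algorithm}

Let $L=\lfloor\Lambda\rfloor-1\ge0$, so that
\begin{equation}
\label{eq:L}
 K/T\le2^{-L}\le4K/T.
\end{equation}
Given $\delta\in(0,1/32]$, define a radius and a failure probability for each level
$\ell\ge0$ by
\[
 (r_\ell,\delta_\ell)=
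 \begin{cases}
  (2^{-\ell},\ \delta)&\text{if }\ell\le L,\\
  (2^{-L},\ \delta_{\ell-1}^2)&\text{if }\ell>L.
 \end{cases}
\]
In both cases, $\QMC(\Or,r_\ell,\delta_\ell)$ makes at most
$n_\ell:=C2^\ell\log(1/\delta)$ queries. Squaring a number below $1/4$ divides it by
at least $4$, so
\begin{equation}
\label{eq:delta}
 \delta_\ell\le\delta\,4^{-(\ell-L)_+},
 \qquad
 \sum_{\ell\ge1}\delta_\ell\le\delta\bigl(L+\tfrac13\bigr)\le\delta\Lambda.
\end{equation}
Algorithm~\ref{alg:ucb} is the $\mathrm{QUCB}_1$ rule of \citet{wan} with this
schedule, started from the trivial upper confidence bound $1$.

\begin{algorithm}[ht]
\caption{$\mathrm{QUCB}_1$ with a floor on the radius}
\label{alg:ucb}
\DontPrintSemicolon
Set $\ell_i\gets0$ and $U_i\gets1$ for all $i\in[K]$\;
\While{rounds remain (the last stage is cut off at round $T$)}{
 Pick an arm $i$ with the largest $U_i$, and set $\ell_i\gets\ell_i+1$\;
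 Play $i$ for $\lfloor n_{\ell_i}\rfloor$ rounds, using them to run
 $\widehat\mu\gets\QMC(\Or_i,r_{\ell_i},\delta_{\ell_i})$ on fresh registers\;
 $U_i\gets\widehat\mu+r_{\ell_i}$\;
}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}[Regret of Algorithm~\ref{alg:ucb}]
\label{thm:upper}
On every instance and for every $\delta\in(0,1/32]$, the regret of
Algorithm~\ref{alg:ucb} is at most $8K+8CK\log(1/\delta)$, except with probability
at most $K\delta\log_2(1+T/K)$. For $\delta=\min\{1/32,K/T\}$,
\[
 \E[R(T)]\le(9+56C)\,K\log_2\Bigl(1+\frac TK\Bigr).
\]
\end{theorem}

\begin{proof}
We derive both claims from one deterministic inequality. Call the $\ell$th stage
spent on arm $i$ \emph{stage $(i,\ell)$}. It \emph{fails} if it is completed and
returns $\widehat\mu$ with $|\widehat\mu-\mu(i)|>r_\ell$. Denote this event by
$F_{i,\ell}$. Lemma~\ref{lem:qmc}, applied conditionally on the history before the
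stage, gives $\Pr[F_{i,\ell}]\le\delta_\ell$. Between stages, if $\ell_i=0$ or stage
$(i,\ell_i)$ did not fail, then
\begin{equation}
\label{eq:valid}
 \mu(i)\le U_i\le\mu(i)+2r_{\ell_i}.
\end{equation}

Let $\mathcal G$ be the event that no stage on arm $i^\star$ fails. On $\mathcal G$,
an arm $i$ is picked only when $U_i\ge U_{i^\star}\ge\mu(i^\star)$.
By~\eqref{eq:valid}, stage $(i,\ell)$ can thus occur only if stage $(i,\ell-1)$
failed or $\Delta_i\le2r_{\ell-1}$. A stage of the first kind costs at most
$n_\ell$. Stages of the second kind with $\ell>L$ have
$\Delta_i\le2^{1-L}\le8K/T$, so together they cost at most $8K$. Those with
$\ell\le L$ on a suboptimal arm $i$ cost at most
\[
 \Delta_i\sum_{\ell\ge1:\ 2^\ell\le4/\Delta_i}C2^\ell\log\frac1\delta
 \le8C\log\frac1\delta.
\]
Therefore, on $\mathcal G$,
\begin{equation}
\label{eq:path}
 R(T)\le8K+8CK\log\frac1\delta
 +\sum_{i=1}^K\sum_{\ell\ge1}n_{\ell+1}\mathbf 1_{F_{i,\ell}}.
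\end{equation}

\textbf{High probability regret bound.}
By~\eqref{eq:delta} and a union bound, the probability that some stage fails is at
most $K\delta\Lambda$. If none fails, then $\mathcal G$ holds and the double sum
in~\eqref{eq:path} vanishes.

\textbf{Expected regret bound.}
Now $\delta\le K/T\le2^{-L}$. By~\eqref{eq:delta}, the complement of $\mathcal G$
contributes at most $T\delta\Lambda\le K\Lambda$ to the expected regret.
Also by~\eqref{eq:delta}, $2^\ell\delta_\ell\le2^{-|\ell-L|}$, so the double sum has
expectation at most
\[
 K\sum_{\ell\ge1}n_{\ell+1}\delta_\ell
 \le2CK\log\frac1\delta\,\sum_{\ell\ge1}2^{-|\ell-L|}
 \le6CK\log\frac1\delta.
\]
Hence $\E[R(T)]\le K\Lambda+8K+14CK\log(1/\delta)$. The claim follows because
$\Lambda\ge1$ and $\log(1/\delta)=\log\max\{32,T/K\}\le4\Lambda$.
\end{proof}

\section{Conclusion}

Theorems~\ref{thm:lower} and~\ref{thm:upper} establish the minimax rate
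$\Theta(K\log(1+T/K))$ from two outside facts, the integral~\eqref{eq:jensen} and
the standard QMC guarantee. Since $D(\varphi)$ dominates the Kullback--Leibler
divergence of $P_0$ from $P_\varphi$, Lemma~\ref{lem:change} may also be useful in
carrying other classical lower bounds over to the quantum model. Its constant does
not shrink with the gap between the baseline and the alternatives. We leave open
whether a version that does could give an equally short proof of the
variance-dependent bound of \citet{hu}.

\end{document}
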